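# Tuned Cross-Validation Can Count Only the Output Weights of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We give three theorems and a lemma on how far the approximate jackknife of Liu (1993), and his equivalence between cross-validation and Moody's criterion, can be extended. Throughout, the network is identifiable, correctly specified and of fixed size. The inputs are bounded, the noise is Gaussian, and the penalized squared error is minimized exactly.

Theorem 1 replaces infinite differentiability by a Hölder gradient and slightly more than 3/2 derivatives in mean square. Lemma 1 is a lower bound: leave-one-out cross-validation asymptotically charges for at least the $k$ output weights. Theorem 2, the main result, shows that rectified linear (ReLU) networks attain this bound when the weight decay is tuned over any unbounded set, while Moody's criterion charges for all $p$ weights. It assumes a margin condition, and that the creases of the true network determine the hidden weights and are moved by the penalty. We give examples of every depth $H\ge3$ with $k=1$, as well as examples with one hidden layer. Theorem 3 shows that cross-validation then keeps superfluous hidden weights with probability tending to one.

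## 1 INTRODUCTION

Leave-one-out cross-validation retrains a network once for each data point. Liu (1993) replaced each retraining by a Newton step. Following Stone (1977), he deduced that cross-validation is asymptotically equivalent to the criterion of Moody (1992). Both add about $2\sigma^2p$ to the sum of squared errors, where $\sigma^2$ is the noise variance and $p$ is the number of weights.

The approximation has since been made quantitative (Giordano et al., 2019), uniform in the penalty (Wilson et al., 2020) and local in its assumptions (Rubinstein and Hopkins, 2026). It has also been carried to high dimensions (Rad and Maleki, 2020; Bellec, 2026). These results require a loss that is differentiable in the weights, which excludes ReLU units. For such units the limits of the approximation matter in practice, since the equivalence is used to measure the complexity of networks (Zhou and Landsittel, 2026).

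Several warnings are known. The jackknife is inconsistent for the median (Miller, 1974). A least squares knot can sit exactly on a data point (Hudson, 1966), although the usual $\chi^2$ theory survives (Feder, 1975). Cross-validation can misjudge regression functions with jumps (Pein and Shah, 2025), and tuning can overfit the cross-validation score (Cawley and Talbot, 2010). The closest counterexample is that of Wilson et al. (2020), who construct data sets on which an approximation for the Lasso misses cross-validation at the order of the complexity term.

We show that for ReLU networks the tuned score can have an exact limit different from Moody's, with probability tending to one under the true model. Its complexity term is $2\sigma^2k$, where $k$ counts only the output weights. We know of no earlier result identifying this limit. The cause is that, somewhere along the penalty path, a few data points lying almost on the creases pin all the hidden weights. Deleting a point then moves only the output weights, and tuning finds such a place.

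Section 2 gives the smoothness under which the approximate jackknife holds. Section 3 gives the lower bound, its attainment and the consequence for model selection. The statements are followed by outlines, and the complete proofs are in Section 4.

## 2 SMOOTHNESS AND THE APPROXIMATE JACKKNIFE

A network has hidden units $h=1,\dots,H$ and a locally Lipschitz activation $\psi$. The preactivation $z_h(\theta,x)$ is an affine function of $x,\psi(z_1),\dots,\psi(z_{h-1})$. Some coefficients may be held fixed, to omit a connection or to remove a scaling symmetry. The others are the *hidden weights* $w\in\mathbb R^{p-k}$, with $p>k$. The output is
$$\eta_\theta(x)=\alpha^t\phi_w(x),\qquad \theta=(\alpha,w),\qquad \alpha\in\mathbb R^k,$$
where each component of $\phi_w$ is a unit output, an input or the constant 1. Write $g_\theta=\nabla_\theta\eta_\theta$. For the ReLU $\psi(z)=z^+$ we use the convention $\psi'(0)=0$.

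Let $\ell_i(\theta)=(y_i-\eta_\theta(x_i))^2$. For $\lambda\ge0$ put
$$S=\sum_{i=1}^n\ell_i,\qquad U=S+\lambda R,\qquad U_{-i}=U-\ell_i. \tag{1}$$
Let $\hat\theta=\hat\theta(\lambda)$ and the jackknife estimator $\hat\theta_{-i}$ be any measurable global minimizers of $U$ and $U_{-i}$ over a compact set $\Theta$. Let $S_0=\min_\Theta S$ and $\bar\lambda=\sqrt n\log n$. We use two conditions.

**(A)** The $x_i\in\mathbb R^d$ are i.i.d. and bounded, and $y_i=\eta_{\theta_0}(x_i)+\epsilon_i$ with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The point $\theta_0$ is interior to $\Theta$, and $E(\eta_\theta-\eta_{\theta_0})^2>0$ for every other $\theta\in\Theta$. The gradient $g=g_{\theta_0}$ exists almost surely, and $J=Egg^t$ is nonsingular. The penalty $R$ is continuous on $\Theta$ and $C^2$ near $\theta_0$, with $\nabla R(\theta_0)\ne0$.

**(B)** The margin $\mu_\theta(x)=\min_h|z_h(\theta,x)|$ satisfies $P(\mu_\theta(x)\le t)\le Ct$ for all $t>0$ and all $\theta$ near $\theta_0$.

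**Theorem 1** *Assume (A). Suppose that $\eta_\theta$ is differentiable in $\theta$ near $\theta_0$ and that there, for some $\gamma\in(0,1]$,*
$$\sup_x|g_\theta-g_{\theta'}|\le C|\theta-\theta'|^\gamma,\qquad E|g_\theta-g_{\theta'}|^2\le C|\theta-\theta'|^{1+\gamma}. \tag{2}$$
*Let $G=\sum_i g_{\hat\theta}(x_i)g_{\hat\theta}(x_i)^t$ and $G_\lambda=G+\frac\lambda2\nabla^2R(\hat\theta)$. Uniformly in $i$ and $\lambda\le\bar\lambda$,*
$$\hat\theta_{-i}-\hat\theta=-(y_i-\eta_{\hat\theta}(x_i))\,G_\lambda^{-1}g_{\hat\theta}(x_i)+o_P(n^{-1})(1+|\epsilon_i|). \tag{3}$$

Outline of proof. Over a distance $1/n$, the gradient of $U$ departs from a linear function by $o_P(1)$. Deleting a point changes it by an amount of order one.

Equation 3 is Liu's formula,[1] with the Hessian of his Lemma 4.

*Remark*: Under (B), the activation $(z^+)^{1+\gamma}$ satisfies equation 2 for every $0<\gamma<1/2$. Indeed, moving $z$ by $t$ changes $\psi'(z)$ by at most $C\min(t^\gamma,t|z|^{\gamma-1})$, which has mean square $O(t^{1+2\gamma})$. The ReLU satisfies both inequalities with $\gamma=0$, so it is the boundary case.

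The following ReLU examples have $x$ uniform on $[-1,1]^d$, and $\bar x=(1,x)$. In both, (B) holds because each preactivation equals one of finitely many nonconstant affine functions. We check that $J$ is nonsingular. This isolates $\theta_0$, and $\Theta$ can be any compact neighborhood containing no other representation of $\eta_{\theta_0}$.

*Example 1*: Let $\eta_\theta=\sum_{h=1}^k\alpha_h(v_h^t\bar x)^+$. One nonzero coordinate of each $v_h$ is fixed, and the others form $w_h$. Suppose the true $\alpha_h$ are nonzero and the true hyperplanes are distinct and meet the open cube. If a variation $\delta\theta$ has $g^t\delta\theta=0$ almost everywhere, crossing hyperplane $h$ gives $\delta\alpha_hv_h+\alpha_h\delta v_h=0$. The fixed coordinate gives $\delta\alpha_h=0$, and then $\delta v_h=0$.

*Example 2*: Let $H\ge3$, $d\ge2$, $z_0=0$, $a_{H+1}=0$ and $z_h=z_{h-1}^++(a_h-a_{h+1})^t\bar x$. This is a network of depth $H$, with output
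$$\eta_\theta=\alpha z_H^+=\alpha\max(0,a_1^t\bar x,\dots,a_H^t\bar x).$$
Fix the bias of the last unit, so that $p=H(d+1)$ and $k=1$. Take the true values $\alpha=1$ and
$$a_h^t\bar x=x_1\cos(2\pi h/H)+x_2\sin(2\pi h/H)-1/4.$$
Every piece is the unique maximum on an open set. So $g^t\delta\theta=0$ gives $\delta\alpha\,a_h+\delta a_h=0$ for all $h$, and the fixed bias forces $\delta\theta=0$.

## 3 CROSS-VALIDATION WITH A TUNED PENALTY

Define the cross-validation criterion $T$, and the number of parameters $p_{\rm cv}$ for which it charges, by
$$T(\lambda)=\sum_i\ell_i(\hat\theta_{-i})=S(\hat\theta)+2\sigma^2p_{\rm cv}(\lambda).$$
Moody's criterion is[2]
$$M(\lambda)=S(\hat\theta)+2\sigma^2p_{\rm eff}(\lambda),\qquad p_{\rm eff}=\operatorname{tr}(GG_\lambda^{-1}).$$
These are sums over the data, so equivalence means a difference of $o_P(1)$.

Let $T_*$ and $M_*$ be the infima over a deterministic set $\Lambda_n\subset[0,\infty)$. Call $\Lambda_n$ *rich* if, for every $L$, it eventually contains $L$ values that are $o(\sqrt n)$ and whose mutual distances tend to infinity. Every fixed unbounded set is rich, for instance $[0,\infty)$ or $\{1,2,4,\dots\}$.

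**Lemma 1** *Assume (A), and let $\Lambda_n$ be rich. The following hold, the statements about $p_{\rm cv}$ and $p_{\rm eff}$ uniformly in $\lambda\le\bar\lambda$.*

*(i) $p_{\rm cv}\ge k-o_P(1)$ and $T_*\ge S_0+2\sigma^2k-o_P(1)$.*

*(ii) Under the conditions of Theorem 1, or for ReLU units under (B), $p_{\rm eff}=p+o_P(1)$ and $M_*=S_0+2\sigma^2p+o_P(1)$.*

*(iii) Under the conditions of Theorem 1, $p_{\rm cv}=p+o_P(1)$ and $T_*=M_*+o_P(1)$.*

Outline of proof. Refitting all the weights gains at least as much as refitting the output weights. This gives (i). The other parts follow by substitution.

Now take ReLU units. Call $\xi$ a *simple crease point* if exactly one preactivation $z_h(\theta_0,\xi)$ vanishes, $\eta_{\theta_0}$ is not differentiable at $\xi$, and $x$ has a density bounded away from zero near $\xi$. The vector $\zeta(\xi)=\nabla_\theta z_h(\theta_0,\xi)$ measures how a change of weights moves the crease at $\xi$. Put
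$$b=\tfrac12J^{-1}\nabla R(\theta_0).$$
Increasing $\lambda$ moves the fit in the direction $-b$ (Lemma 3). Write vectors in $\mathbb R^p$ as $u=(u_\alpha,u_w)$.

**(C)** There are simple crease points $\xi_1,\dots,\xi_r$ whose vectors $\zeta_j=\zeta(\xi_j)$ span $\{u:u_\alpha=0\}$ and satisfy $\zeta_j^tb\ne0$ for every $j$.

Once the spanning holds, the second requirement excludes only finitely many hyperplanes of values of $\nabla R(\theta_0)$.

**Theorem 2** *For a ReLU network satisfying (A), (B) and (C), and any rich $\Lambda_n$,*
$$T_*=S_0+2\sigma^2k+o_P(1),\qquad\text{so that}\qquad M_*-T_*\to2\sigma^2(p-k)\ \text{in probability}. \tag{4}$$
*Moreover, let $D(\lambda)=|p_{\rm cv}(\lambda)-k|+n\sum_i|\hat w_{-i}-\hat w|^2$. For every fixed $\lambda\ge0$ and $\beta>0$,*
$$\liminf_n P(D(\lambda)\le\beta)>0. \tag{5}$$

Outline of proof. Three data points straddling a crease, with noise in the ratio $1:-2:1$, dig a narrow V-shaped well in $U$. Such wells can pin the hidden weights at one value of $\lambda$ and have almost no effect at distant values. A counting argument shows that few samples are pinned at none of $L$ distant values.

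*Remark*: Equation 3 would make $n\sum_i|\hat w_{-i}-\hat w|^2$ tend to $\sigma^2\operatorname{tr}(J^{-1})_{ww}>0$. So Theorem 1 is false at $\gamma=0$. By Lemma 1(i), the undercount in equation 4 is the largest possible.

*Example 1* (continued): Almost every point $\xi$ of hyperplane $h$ in the cube is a simple crease point, with $\zeta^t\delta\theta=\delta v_h^t\bar\xi$. This vanishes on an open part of the hyperplane only if $\delta v_h$ is parallel to $v_h$, that is, only if $\delta v_h=0$. Thus (C) holds exactly when each $w_h$-block $b_h$ of $b$ is nonzero.

Take Liu's penalty $R=|\theta|^2$, and suppose the true $w_h$ are nonzero. Let $P_\alpha$ multiply each $w_h$-block by $\alpha_h$. Then $J=P_\alpha J_1P_\alpha$, with $J_1$ independent of $\alpha$. Hence $\alpha_hb_h$ equals $\alpha_h^{-1}(J_1^{-1})_{hh}w_h$ plus terms that stay bounded as $\alpha_h\to0$. It is therefore a nonzero rational function of $\alpha$, and (C) holds for almost every choice of true output weights.

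*Example 2* (continued): Piece $h$ borders the zero piece and its two neighbors. Almost every point of the border between pieces $h$ and $h'$ is a simple crease point, with $\zeta^t\delta\theta=\pm(\delta a_h-\delta a_{h'})^t\bar\xi$. Suppose all these vanish. The borders with the zero piece give $\delta a_h=t_ha_h$, the other borders give $t_h=t_{h+1}$, and the fixed bias gives $t_H=0$. So the spanning holds, and (C) holds for $R=|\theta-\theta_1|^2$ with almost every center $\theta_1$. Tuned cross-validation charges this network for one parameter out of $H(d+1)$.

**Theorem 3** *Under the conditions of Theorem 2, suppose that $q\ge1$ hidden weights vanish at $\theta_0$, and that the pruned network which fixes them at zero satisfies (A). Let each criterion choose the network with the smaller infimum, and a $\lambda$ attaining that infimum up to $o_P(1)$. For the chosen fit, let $\mathcal R_n=n\sigma^{-2}E_x(\eta_{\hat\theta}-\eta_{\theta_0})^2$.*

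*Cross-validation chooses the full network with probability tending to 1, and $\mathcal R_n\Rightarrow\chi_p^2$. Moody's criterion chooses it with probability tending to $P(\chi_q^2>2q)$, and*
$$\mathcal R_n\Rightarrow\chi^2_{p-q}+\chi_q^2\,1\{\chi_q^2>2q\},$$
*where $\chi^2_{p-q}$ and $\chi^2_q$ are independent.*

Outline of proof. The two networks have the same $k$, so the smaller training error wins under cross-validation.

*Example 1* (continued): Take $\eta_\theta=\alpha(x_1+w_1+\sum_{j=2}^dw_jx_j)^+$ with $\theta_0=(1,0)$ and $R=|\theta|^2$.[3] Direct calculation gives $b=(24,-12,0,\dots,0)$, so (C) holds. Compare this network with the one omitting the $d-1$ irrelevant inputs. The limit law of $\mathcal R_n$ has mean $d+1$ under cross-validation. Under Moody's criterion its mean tends to 2 as $d$ grows. Exact cross-validation can thus be worse than its approximation by an arbitrarily large factor.

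## 4 PROOFS OF THE LEMMAS AND THEOREMS

We begin with five auxiliary lemmas. Let $\rho=n^{-1/2}\log^2n$, and let $B$ be the closed ball of radius $\rho$ about $\theta_0$. The constants $c,C>0$ do not depend on $n$, which is taken large. Statements uniform in $\lambda$ are understood in outer probability.

Let $\phi_i=\phi_{w_0}(x_i)$ and $\Phi=E\phi_i\phi_i^t$, a diagonal block of $J$. Put
$$Q(u)=u_\alpha^t\Phi u_\alpha,\qquad u_i^*=(-\epsilon_i\Phi^{-1}\phi_i,\,0),\qquad\text{so that}\quad EQ(u_i^*)=\sigma^2k.$$
The output is linear in $\alpha$, and $\phi_w$ is Lipschitz in $w$. Hence, uniformly on $B$, in $i$ and in $\lambda\le\bar\lambda$,
$$\nabla_\alpha\ell_i=-2\epsilon_i\phi_i+O(\rho)(1+|\epsilon_i|),\qquad \nabla_\alpha^2U,\ \nabla_\alpha^2U_{-i}=2n(\Phi+o_P(1)). \tag{6}$$

**Lemma 2** *Assume (A), and let $Z=n^{-1/2}\sum_i\epsilon_ig(x_i)$.*

*(a) Uniformly on $\Theta$, $S(\theta)-S(\theta_0)\ge cn|\theta-\theta_0|^2-O_P(1)$. Uniformly for bounded $v$, $S(\theta_0+v/\sqrt n)-S(\theta_0)=v^tJv-2Z^tv+o_P(1)$.*

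*(b) With probability tending to 1, all $\hat\theta$ and $\hat\theta_{-i}$ with $\lambda\le\bar\lambda$ lie within $\rho/2$ of $\theta_0$. Also $\sup_{\lambda\le\sqrt n}|\hat\theta-\theta_0|=O_P(n^{-1/2})$.*

*(c) If $\lambda=o(\sqrt n)$, then $S(\hat\theta)=S_0+o_P(1)$. Also $\inf_{\lambda>\bar\lambda}S(\hat\theta)-S_0\to\infty$ in probability.*

Proof. The mean of $\ell_i(\theta)-\ell_i(\theta_0)$ is $(\theta-\theta_0)^tJ(\theta-\theta_0)+o(|\theta-\theta_0|^2)$. By compactness it is at least $c|\theta-\theta_0|^2$ on $\Theta$.

Let $Y(\theta)$ be $S(\theta)-S(\theta_0)$ minus its mean. The loss $\ell_i$ is $C(1+|\epsilon_i|)$-Lipschitz and almost surely differentiable at $\theta_0$. For such losses, $Y(\theta_0+v/\sqrt n)=-2Z^tv+o_P(1)$ uniformly for bounded $v$, and $E\sup_{|v|\le s}|Y(\theta_0+v/\sqrt n)|\le Cs$ (van der Vaart, 1998, Lemma 19.31 and the proof of Corollary 5.53). Summing over dyadic $s$ gives $|Y|\le O_P(1)(1+|v|)^{3/2}$ everywhere. This proves (a).

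Comparing any of the minimizers $\theta$ with $\theta_0$ gives
$$cn|\theta-\theta_0|^2\le O_P(1)+C(\lambda+1+\max_i|\epsilon_i|)\,|\theta-\theta_0|,$$
which proves (b).

The first part of (c) follows from $S(\hat\theta)-S_0\le\lambda[R(\hat\theta(0))-R(\hat\theta)]$. For the second, suppose $S(\hat\theta)-S_0$ is below a fixed constant. By (a), $\hat\theta-\theta_0=O_P(n^{-1/2})$, uniformly over such $\lambda$. Moving $\hat\theta$ by $-n^{-1/2}\nabla R(\theta_0)$ raises $S$ by at most $O_P(1)$ and lowers $R$ by at least $cn^{-1/2}$. Minimality forces $\lambda=O_P(\sqrt n)$. ∎

In Lemmas 3 to 6 the units are ReLU and (A), (B), (C) hold. For $\theta\in B$, define
$$F_\theta(u)=n[U(\theta+u/n)-U(\theta)].$$
In such expressions $u$ is always restricted by $\theta+u/n\in B$. Let $4c_0$ be the least eigenvalue of $J$.

Let $C_0\ge1$ be a Lipschitz constant in $\theta$ for all the $z_h$, and let
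$$\mathcal I=\{i:\mu_{\theta_0}(x_i)\le(C_0+1)\rho\}.$$
By (B), $|\mathcal I|=o_P(n)$. For $i\notin\mathcal I$ we have $\mu_\theta(x_i)>\rho$ throughout $B$, so $\eta_\theta(x_i)$ is a single polynomial in $\theta$ there.

**Lemma 3** *For each $\beta>0$ there is $K\ge1$ such that, for large $n$ and each $\lambda\le\sqrt n$, the following hold with probability at least $1-\beta$.*

*(G1) $F_{\hat\theta}(u)\ge2c_0|u|^2-K$ for all $u$.*

*(G2) For $1\le s\le\sqrt n$, $F_{\hat\theta}$ is $Ks$-Lipschitz on $|u|\le s$, and at most $Ks$ inputs have $\mu_{\hat\theta}(x_i)\le s/n$.*

*Furthermore, if $\lambda,\lambda'=o(\sqrt n)$ and $|\lambda'-\lambda|\to\infty$, then*
$$n(\hat\theta(\lambda)-\hat\theta(\lambda'))=(\lambda'-\lambda)(b+o_P(1)). \tag{7}$$

Proof. We first expand about a deterministic $\theta\in B$. Put
$$\Delta_i(u)=n[\eta_{\theta+u/n}(x_i)-\eta_\theta(x_i)],\qquad \kappa_i(u)=\Delta_i(u)-g_\theta(x_i)^tu,$$
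and $e_i=\eta_{\theta_0}(x_i)-\eta_\theta(x_i)=O(\rho)$. With $\nabla U$ computed from $g_\theta$,
$$F_\theta(u)=\nabla U(\theta)^tu-2\sum_i(\epsilon_i+e_i)\kappa_i(u)+\frac1n\sum_i\Delta_i(u)^2+O(\lambda|u|^2/n). \tag{8}$$
On $|u|\le s$, the function $\kappa_i$ is $C$-Lipschitz and vanishes at 0. It is $Cs/n$-Lipschitz unless both $i\in\mathcal I$ and $\mu_\theta(x_i)\le C_0s/n$. Define
$$W(s)=\sum_{i\in\mathcal I}(1+|\epsilon_i|)1\{\mu_\theta(x_i)\le s/n\},\qquad V(u)=\sum_{i\in\mathcal I}\epsilon_i\kappa_i(u),$$
$$K_\theta=1+\sup_{s\ge1}\frac{W(s)}s+\sup_u\frac{|V(u)|}{(1+|u|)^{7/4}}.$$

By (B) and Rosenthal's inequality, $EW(s)\le Cs$ and $\|W(s)-EW(s)\|_{p+1}\le C\sqrt s$ for $s\ge1$.

Given the inputs, $V$ is a centered Gaussian process. For $1\le s\le n$, its increments on $|u|\le s$ have variance at most $C|u-u'|^2(n_s+s)$, where $n_s\le W(C_0s)$ counts the exceptional indices just described. Dudley's entropy bound and Gaussian concentration give $\|\sup_{|u|\le s}|V|\|_{p+1}\le Cs^{3/2}$. Summing both estimates over dyadic $s$ gives
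$$\sup_{\theta\in B}EK_\theta^{p+1}\le C. \tag{9}$$

We bound the other terms of equation 8 uniformly in $\theta\in B$.

- The matrix $\sum_{i\notin\mathcal I}\epsilon_i\nabla^2\eta_\theta(x_i)$ is $O_P(\sqrt n)$ at $\theta_0$ and varies by $O_P(n\rho)$ over $B$. Hence $\sum_{i\notin\mathcal I}\epsilon_i\kappa_i=o_P(1)|u|^2$.
- The Lipschitz bounds give $\sum_i|e_i\kappa_i|\le C\rho K_\theta(1+|u|)^2$.
- For $i\notin\mathcal I$, $\Delta_i=g(x_i)^tu+O(\rho|u|)$, and always $|\Delta_i|\le C|u|$. Hence $n^{-1}\sum_i\Delta_i^2=u^tJu+o_P(1)|u|^2$.

So on an event of probability tending to 1, for all $\theta\in B$ and $\lambda\le\sqrt n$,
$$|F_\theta(u)-\nabla U(\theta)^tu-u^tJu|\le(o(1)+C\rho K_\theta)(1+|u|)^2+2K_\theta(1+|u|)^{7/4}. \tag{10}$$
We may include $\sum_i|\epsilon_i|\le Cn$ in this event. The terms of equation 8 then show that $F_\theta$ is $(|\nabla U(\theta)|+CK_\theta s)$-Lipschitz on $|u|\le s$, for $s\ge1$.

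We pass to the random point $\hat\theta$ by a first moment bound of Kac–Rice type. Let $\tilde\theta$ be the point of $n^{-1}\mathbb Z^p$ nearest to $\hat\theta$. The function $F_{\tilde\theta}$ is minimized at $\hat u=n(\hat\theta-\tilde\theta)$, and $|\hat u|\le\sqrt p$. Compare its value there with its value one unit further in the direction $-\nabla U(\tilde\theta)$. Equation 10 gives $|\nabla U(\tilde\theta)|\le C_1K_{\tilde\theta}$.

Fix $\theta\in B$, and condition on the inputs and on $(\epsilon_i)_{i\in\mathcal I}$. This determines $K_\theta$. The vector $\nabla U(\theta)$ remains Gaussian, with covariance $4\sigma^2\sum_{i\notin\mathcal I}g_\theta(x_i)g_\theta(x_i)^t$. This exceeds $\sigma^2nJ$ for all $\theta\in B$ on an event $E_n$ that depends only on the inputs and has probability tending to 1. On $E_n$ the conditional density is at most $Cn^{-p/2}$. By equation 9,
$$P\big(E_n,\ K_\theta>t,\ |\nabla U(\theta)|\le C_1K_\theta\big)\le Cn^{-p/2}E[K_\theta^p1\{K_\theta>t\}]\le Cn^{-p/2}/t.$$
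For $a\ge1$, at most $Ca^pn^{p/2}$ lattice points lie within $a/\sqrt n$ of $\theta_0$. A union bound and Lemma 2(b) show that $K_{\tilde\theta}$, and hence $\nabla U(\tilde\theta)$, is $O_P(1)$, with tail bounds independent of $\lambda\le\sqrt n$.

Since $F_{\hat\theta}(u)=F_{\tilde\theta}(\hat u+u)-F_{\tilde\theta}(\hat u)$, we obtain (G2) and
$$|F_{\hat\theta}(u)-u^tJu|\le o_P(1)|u|^2+O_P(1)(1+|u|)^{7/4}. \tag{11}$$
This implies (G1).

Finally let $t=\lambda'-\lambda$. At the point $\hat\theta(\lambda)+tv/n$, the increment of $S+\lambda'R$, multiplied by $n/t^2$, equals
$$v^tJv+2b^tJv+o_P(1)(1+|v|^2)$$
by equation 11. The point with $v=-b$ lies in $B$, so the minimizing $v$ tends to $-b$. This is equation 7. ∎

Given $K,N\ge1$, call a sample *pinned at $\lambda$* if some $\theta^*$ within $\rho/2$ of $\theta_0$ satisfies:

(P1) $F_{\theta^*}(u)\ge c_0|u|^2-2K$ for all $u$;

(P2) $F_{\theta^*}(u)\ge Q(u)+N|u_w|-1/N$ for $|u|\le N$;

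(P3) $F_{\theta^*}(u)\le Q(u)+1/N$ for $|u|\le N$ with $u_w=0$.

Let $m=3r$. We apply this definition also to samples of size $n+m$, keeping the scale $n$ in $F$ and $B$.

**Lemma 4** *For every $K$ and $\beta>0$ there is $N$ such that $P(\text{pinned at }\lambda,\ D(\lambda)>\beta)\to0$ for every sequence $\lambda\le\sqrt n$. This holds for samples of size $n$ or $n+m$.*

Proof. Put $u_i=n(\hat\theta_{-i}-\theta^*)$ and $f_i(u)=n[\ell_i(\theta^*+u/n)-\ell_i(\theta^*)]$. Include the full fit as $i=0$, with $f_0=0$, $\epsilon_0=0$ and $u_0^*=0$. By Lemma 2(b) we may assume that all the fits lie in $B$.

The vector $u_i$ minimizes $F_{\theta^*}-f_i$, and $|f_i(u)|\le C(1+|\epsilon_i|)|u|$. So (P1) gives $|u_i|\le C_K(1+|\epsilon_i|)$.

Fix $t\ge1$. Call $i$ ordinary if $i=0$, or if $i\notin\mathcal I$ and $|\epsilon_i|\le t$. For ordinary $i$, uniformly on $|u|\le N$,
$$f_i(u)=-2\epsilon_ig(x_i)^tu+o(1).$$
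Take $N$ so large that $|u_i|\le N$, $|u_i^*|\le N$ and $2|\epsilon_ig(x_i)|\le N/2$ for all ordinary $i$. Compare $u_i$ with $u_i^*$, using (P2) at the first and (P3) at the second. Completing the square gives
$$Q(u_i-u_i^*)+\tfrac N2|(u_i)_w|\le3/N.$$
Thus $|u_i-u_i^*|\le CN^{-1/2}$, and
$$n[\ell_i(\hat\theta_{-i})-\ell_i(\hat\theta)]=f_i(u_i)-f_i(u_0)=2Q(u_i^*)+O(tN^{-1/2})+o(1).$$

For the remaining $i$, this quantity, $Q(u_i^*)$ and $|u_i-u_0|^2$ are all at most $C_K'(1+|\epsilon_i|)^2$ in absolute value. Averaging over $i$ gives, on the pinned event,
$$D(\lambda)\le CtN^{-1/2}+C_K''E[(1+|\epsilon|)^21\{|\epsilon|>t\}]+o_P(1).$$
Choose $t$ large, and then $N$. ∎

The next lemma constructs the wells. For an $m$-tuple $I$ of data points, let $S_I$ be the sum of their losses.

**Lemma 5** *There is $v_0>0$ with the following property. Given $A,\tau,\delta>0$, there are constants $c,C,t_0$ and, for large $n$ and each $\theta^*\in B$, a set $\mathcal W(\theta^*)$ of $m$-tuples. An i.i.d. tuple lies in it with probability at least $cn^{-m}$, and each $I\in\mathcal W(\theta^*)$ satisfies:*

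*(W1) $S_I$ is $C$-Lipschitz, and every input of $I$ has $\mu_{\theta^*}(x)\le C/n$.*

*(W2) For all $u$,*
$$\Big|n[S_I(\theta^*+u/n)-S_I(\theta^*)]-A\sum_j\min(|\zeta_j^tu|,\tau)\Big|\le\delta(1+|u|).$$

*(W3) If $\theta=\theta^*+t(b+v)/n\in B$ with $|t|\ge t_0$ and $|v|\le v_0$, then for all $u$,*
$$n|S_I(\theta+u/n)-S_I(\theta)|\le\delta(|u|+|u|^2).$$

Proof. Near $(\theta_0,\xi_j)$ all units but one keep their signs. Writing $z$ for the exceptional preactivation, we have
$$\eta_\theta(x)=f(\theta,x)+a(\theta)z(\theta,x)^+.$$
Here $f,a,z$ are polynomials and $z$ is affine in $x$. Since $\eta_{\theta_0}$ is not differentiable at $\xi_j$, both $a_0=a(\theta_0)$ and $\nabla_xz(\theta_0,\xi_j)$ are nonzero.

Let $\delta_1>0$ be small. A tuple belongs to $\mathcal W(\theta^*)$ if its points, indexed by $j\le r$ and $\nu\in\{-1,0,1\}$, satisfy
$$|x-\xi_j|\le\delta_1,\qquad |nz(\theta^*,x)-\nu\tau|\le\delta_1,\qquad \Big|\epsilon-\frac{(3\nu^2-2)A}{2a_0}\Big|\le\delta_1.$$
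The second condition defines a slab of width of order $1/n$ passing within $O(\rho)$ of $\xi_j$. So each point qualifies with probability at least $c/n$. Property (W1) is immediate.

For such a point, the increment $\Delta(u)=n[\eta_{\theta^*+u/n}(x)-\eta_{\theta^*}(x)]$ equals
$$\nabla_\theta f(\theta_0,\xi_j)^tu+a_0[(\nu\tau+\zeta_j^tu)^+-(\nu\tau)^+]+O(\delta_1+\rho)(1+|u|).$$
Its loss increment, multiplied by $n$, is $-2\epsilon\Delta(u)+O(\rho|u|)$. Sum over $\nu$. The terms in $f$ cancel, because the coefficients $3\nu^2-2$ are $1,-2,1$. The identity
$$(s-\tau)^+-2s^++(s+\tau)^+=\tau-\min(|s|,\tau)$$
then gives (W2) for small $\delta_1$.

In the situation of (W3), each point of triple $j$ has
$$nz(\theta+u/n,x)=t\,\zeta_j^tb+O(|t|(v_0+\delta_1+\rho))+O(1+\tau+|u|),$$
with constants independent of $A,\tau,\delta$. By (C), $\zeta_j^tb\ne0$. Choose $v_0,\delta_1,c_1$ small and $t_0$ large. Then for $|u|\le c_1|t|$ the three points lie on the same side of the crease.

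In this region their output gradients agree up to $O(\delta_1+\rho)$, and their residuals are bounded and sum to $O(\delta_1+\rho)$. Hence $|\nabla S_I|\le\delta$ there if $\delta_1$ is small enough. For $|u|>c_1|t|$, (W1) gives the bound $C|u|\le C|u|^2/(c_1t_0)$, which is at most $\delta|u|^2$ for large $t_0$. ∎

The last lemma is a double count, in the style of the switching method (McKay and Wormald, 1990). It requires no independence between the fits at different $\lambda$.

**Lemma 6** *Let $\beta\in(0,1)$, take $K$ from Lemma 3, and let $N\ge1$. There is $C_*$ such that, for every $L$ and all $\lambda_1,\dots,\lambda_L=o(\sqrt n)$ whose mutual distances tend to infinity,*
$$\limsup_n P(\text{a sample of size }n\text{ is pinned at no }\lambda_l)\le\beta+C_*/L.$$
*Also, for fixed $\lambda$ and large $n$, a sample of size $n+m$ is pinned at $\lambda$ with probability bounded away from zero.*

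Proof. By the spanning in (C), choose $A$ so that $A\sum_j|\zeta_j^tu|\ge(K+1)N|u_w|$ for all $u$. Apply Lemma 5 with this $A$ and with
$$\tau=N\max_j|\zeta_j|,\qquad \delta=\min\Big\{\frac{c_0}2,\ \frac1{2N(1+N)^2}\Big\}.$$
None of the constants below depends on $L$.

Call a sample of size $n$ *$l$-good* if:

- all the fits $\hat\theta(\lambda_{l'})$ lie within $\rho/2$ of $\theta_0$;
- (G1) and (G2) hold at $\lambda_l$;
- at $\lambda_l$, $|F_{\hat\theta}(u)-Q(u)|\le1/(2N)$ whenever $|u|\le N$ and $u_w=0$;
- for each $l'\ne l$, the error term in equation 7 for the pair $\lambda_l,\lambda_{l'}$ has norm at most $v_0/2$.

The third property has probability tending to 1, by equation 6 and $\nabla_\alpha U(\hat\theta)=0$. With Lemmas 2 and 3, this gives $P(l\text{-good})\ge1-\beta-o(1)$.

Draw a sample $\omega$ of size $n+m$. For an ordered $m$-tuple $I$ of distinct points of $\omega$, let $\omega_{-I}$ be the remaining sample, and let $\theta_{l,I}$ be its fit at $\lambda_l$. Call $(l,I)$ *marked* if $\omega_{-I}$ is $l$-good and $I\in\mathcal W(\theta_{l,I})$.

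Suppose that $(l,I)$ and $(l',I')$ are both marked. At any $\lambda$, the objective of $\omega_{-I'}$ is that of $\omega_{-I}$ plus $S_I-S_{I'}$. By (W1) this perturbation is $C$-Lipschitz. Applying (G1) to each sample in turn gives
$$|\theta_{l,I'}-\theta_{l,I}|\le C/n,\qquad |\theta_{l',I}-\theta_{l',I'}|\le C/n. \tag{12}$$

*Case $l=l'$.* By equation 12 and (W1), every input of $I'$ has $\mu_{\theta_{l,I}}(x)\le C/n$. By (G2), at most $CK+m$ points of $\omega$ have this property. So at most $C_2=(CK+m)^m$ marked pairs share any one value of $l$.

*Case $l\ne l'$.* We claim that $\omega_{-I'}$ is pinned at $\lambda_l$. Put $t=\lambda_{l'}-\lambda_l$. For large $n$, goodness and equation 12 give
$$\theta_{l,I}=\theta_{l',I'}+t(b+v)/n,\qquad |t|\ge t_0,\quad |v|\le v_0.$$
Thus at $\theta^*=\theta_{l,I}$, (W2) applies to $I$ and (W3) applies to $I'$. Let $F$ and $F'$ be the functions $F_{\theta^*}$ at $\lambda_l$ for $\omega_{-I}$ and $\omega_{-I'}$. Then
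$$\Big|F'(u)-F(u)-A\sum_j\min(|\zeta_j^tu|,\tau)\Big|\le\delta(1+|u|)^2. \tag{13}$$
The sum is nonnegative, so (G1) gives (P1). It vanishes when $u_w=0$, which gives (P3). For $|u|\le N$, goodness gives
$$F(u)\ge Q(u)-1/(2N)-KN|u_w|,$$
while the term containing $A$ is at least $(K+1)N|u_w|$. This gives (P2) and proves the claim.

Now let $X$ count the marked pairs $(l,I)$ for which $\omega_{-I}$ is pinned at none of $\lambda_1,\dots,\lambda_L$. By the second case, all these pairs have the same $l$. By the first case, $X\le C_2$.

There are at least $n^m$ tuples $I$, and each is independent of $\omega_{-I}$. Let $\pi_n$ be the probability in the statement. Lemma 5 gives
$$C_2\ge EX\ge c\sum_{l=1}^LP(l\text{-good and pinned at none})\ge cL(\pi_n-\beta-o(1)).$$
This proves the first assertion.

For the second, take $L=1$ and count all marked pairs. Their number is at most $C_2$, and its mean is at least $c(1-\beta-o(1))$. So a marked pair exists with probability bounded away from zero. When $(1,I)$ is marked, the objective of $\omega$ is that of $\omega_{-I}$ plus $S_I$. By (W2), equation 13 holds with $F'$ computed from $\omega$, so $\omega$ is pinned. ∎

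We can now prove the results of Sections 2 and 3.

**Proof of Theorem 1.** For $\theta,\theta'\in B$, let $t=|\theta'-\theta|$ and $\Gamma_i=g_{\theta'}(x_i)-g_\theta(x_i)$. Apply Bernstein's inequality, using equation 2, to all pairs in a net of $B$ with mesh $n^{-2/\gamma}$. There are polynomially many pairs, and the discretization error is $O_P(1/n)$. So, uniformly in $\theta,\theta'$, both $\sum_i\epsilon_i\Gamma_i$ and $\sum_i(|\Gamma_i|-E|\Gamma_i|)$ are
$$O_P(\log n)\big(\sqrt n\,t^{(1+\gamma)/2}+t^\gamma\big)+o_P(1)=o_P(1)(1+nt).$$
The last step uses $\sqrt n\,t^{(1+\gamma)/2}\le n^{-\gamma/2}(1+nt)$ and $t^\gamma\le n^{-\gamma}(1+nt)$. The first of these inequalities also gives $\rho\,nE|\Gamma_i|=o(1)(1+nt)$.

With $e_i=\eta_{\theta_0}(x_i)-\eta_\theta(x_i)=O(\rho)$, it follows that
$$\begin{aligned}\nabla U(\theta')-\nabla U(\theta)&=-2\sum_i(\epsilon_i+e_i)\Gamma_i+2\sum_i(\eta_{\theta'}-\eta_\theta)(x_i)\,g_{\theta'}(x_i)+O(\lambda t)\\&=2nJ(\theta'-\theta)+o_P(1)(1+nt).\end{aligned}$$
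By Lemma 2(b) we may take $\theta=\hat\theta$ and $\theta'=\hat\theta_{-i}$. The left side is then $\nabla\ell_i(\hat\theta_{-i})=-2\epsilon_ig(x_i)+o(1)(1+|\epsilon_i|)$. Therefore
$$n(\hat\theta_{-i}-\hat\theta)=-\epsilon_iJ^{-1}g(x_i)+o_P(1)(1+|\epsilon_i|). \tag{14}$$
Equation 2 gives $G_\lambda/n=J+o_P(1)$ uniformly, and equation 3 follows. ∎

**Proof of Lemma 1.** We use the identity
$$\ell_i(\hat\theta_{-i})-\ell_i(\hat\theta)=[U(\hat\theta_{-i})-U(\hat\theta)]+[U_{-i}(\hat\theta)-U_{-i}(\hat\theta_{-i})].$$
Both brackets are nonnegative. So $T\ge S(\hat\theta)$, and likewise $M\ge S(\hat\theta)$. By Lemma 2(c), both criteria exceed $S_0$ by a diverging amount on $\lambda>\bar\lambda$. That lemma and richness reduce the statements about $T_*$ and $M_*$ to those about $p_{\rm cv}$ and $p_{\rm eff}$.

For $\lambda\le\bar\lambda$, the two brackets are at least
$$U(\hat\theta_{-i})-U(\hat\theta_{-i}-u_i^*/n)\qquad\text{and}\qquad U_{-i}(\hat\theta)-U_{-i}(\hat\theta+u_i^*/n).$$
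Stationarity in $\alpha$ gives $\nabla_\alpha U(\hat\theta_{-i})=\nabla_\alpha\ell_i(\hat\theta_{-i})$ and $\nabla_\alpha U_{-i}(\hat\theta)=-\nabla_\alpha\ell_i(\hat\theta)$. By equation 6, each displayed difference equals $n^{-1}[Q(u_i^*)+o_P(1)(1+\epsilon_i^2)]$. Summing over $i$ proves (i).

For (ii) it suffices that $G/n\to J$ uniformly. Under equation 2 this is immediate. For ReLU units, $g_{\hat\theta}(x_i)=g(x_i)+O(\rho)$ outside $\mathcal I$, the gradients are bounded, and $|\mathcal I|=o_P(n)$.

For (iii), equation 14 and the mean value theorem give
$$T-S(\hat\theta)=\frac2n\sum_i\epsilon_i^2\,g(x_i)^tJ^{-1}g(x_i)+o_P(1)=2\sigma^2p+o_P(1).\qquad∎$$

**Proof of Theorem 2.** Fix $\beta\in(0,1)$. Choose $K$ by Lemma 3, then $N$ by Lemma 4, then $L>C_*/\beta$ with $C_*$ from Lemma 6. Richness supplies $\lambda_1,\dots,\lambda_L\in\Lambda_n$.

With probability at least $1-2\beta-o(1)$, the sample is pinned at some $\lambda_l$ and $D(\lambda_l)\le\beta$. By Lemma 2(c), on this event
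$$T_*\le T(\lambda_l)\le S_0+2\sigma^2(k+\beta)+o_P(1).$$
Since $\beta$ is arbitrary, Lemma 1 gives equation 4. Equation 5 follows from Lemma 4 and the second assertion of Lemma 6. ∎

**Proof of Theorem 3.** Mark quantities of the pruned network by a prime. This network inherits (B). Lemma 2(a) gives $S_0=S(\theta_0)-Z^tJ^{-1}Z+o_P(1)$, and the same for $S_0'$ with the corresponding blocks $Z',J'$. Since $Z\Rightarrow\mathcal N(0,\sigma^2J)$,
$$\sigma^{-2}\big(Z'^tJ'^{-1}Z',\ S_0'-S_0\big)\Rightarrow(\chi^2_{p-q},\chi_q^2),$$
with independent components. Lemma 1 and Theorem 2 give
$$T_*'-T_*\ge S_0'-S_0-o_P(1),\qquad M_*'-M_*=S_0'-S_0-2\sigma^2q+o_P(1).$$
The selection probabilities follow.

Suppose $\lambda$ attains $T_*$ or $M_*$ up to $o_P(1)$. By Lemma 2(c), $\lambda\le\bar\lambda$ with probability tending to 1. The uniform bounds of Lemma 1 then force $S(\hat\theta)=S_0+o_P(1)$. By Lemma 2(a), $\sqrt n(\hat\theta-\theta_0)=J^{-1}Z+o_P(1)$, so
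$$nE_x(\eta_{\hat\theta}-\eta_{\theta_0})^2=Z^tJ^{-1}Z+o_P(1).$$
The same argument applies to $M_*'$. Together with the selection events, this gives both limit laws. ∎

## 5 SUMMARY

For identifiable, correctly specified networks with Gaussian noise, Liu's jackknife formula and his equivalence hold under equation 2 for every $\gamma>0$. Both can fail at $\gamma=0$. For ReLU networks satisfying (B) and (C), cross-validation tuned over a rich set charges for the output weights only, which is the least it can charge. It then fails to prune superfluous hidden weights, while Moody's criterion keeps its classical behavior.

The results concern exact global minimizers and a fixed number of weights. The proof gives no rate of convergence, and its constants suggest that the limit may be approached slowly in large networks.

## Footnotes

[1] Equation 1 of Liu (1993) is printed with the opposite sign. The Taylor expansion in its proof gives the sign used here.

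[2] We set $p_{\rm eff}=0$ where the trace is undefined or negative. Under the conditions of Lemma 1(ii), with probability tending to 1 this does not occur for $\lambda\le\bar\lambda$.

[3] If the weight of $x_1$ is also a free positive weight subject to decay, minimizing over the scale of the unit gives $R=2|\alpha|(1+|w|^2)^{1/2}$. This has the same gradient at $\theta_0$, so the conclusion is unchanged.

## References

Bellec, P. C. (2026). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877.

Cawley, G. C. and Talbot, N. L. C. (2010). On over-fitting in model selection and subsequent selection bias in performance evaluation. *J. Mach. Learn. Res.*, 11:2079-2107.

Feder, P. I. (1975). The log likelihood ratio in segmented regression. *Ann. Stat.*, 3:84-97.

Giordano, R., Stephenson, W., Liu, R., Jordan, M. I., and Broderick, T. (2019). A Swiss army infinitesimal jackknife. In *Proceedings of AISTATS*.

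Hudson, D. J. (1966). Fitting segmented curves whose join points have to be estimated. *J. Amer. Stat. Assoc.*, 61:1097-1129.

Liu, Y. (1993). Neural network model selection using asymptotic jackknife estimator and cross-validation method. In *Advances in Neural Information Processing Systems 5*.

McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. *J. Algorithms*, 11:52-67.

Miller, R. G. (1974). The jackknife - a review. *Biometrika*, 61:1-15.

Moody, J. E. (1992). The effective number of parameters: an analysis of generalization and regularization in nonlinear learning systems. In *Advances in Neural Information Processing Systems 4*.

Pein, F. and Shah, R. D. (2025). Cross-validation for change-point regression: Pitfalls and solutions. *Bernoulli*, 31:388-411.

Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. Roy. Stat. Soc.*, Ser. B, 82:965-996.

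Rubinstein, I. and Hopkins, S. B. (2026). On the accuracy of Newton step and influence function data attributions. In *Proceedings of ICML*. arXiv:2512.12572.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Stat. Soc.*, Ser. B, 39:44-47.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wilson, A., Kasy, M., and Mackey, L. (2020). Approximate cross-validation: Guarantees for model assessment and selection. In *Proceedings of AISTATS*. arXiv:2003.00617.

Zhou, J. and Landsittel, D. (2026). Measuring neural network complexity via effective degrees of freedom. arXiv:2602.13442.
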